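\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\title{One Extra Column Asymptotically Halves the Number of Squared Variables
in Nonlinear Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding and Wright showed that substituting $FF^\top$, with $F\in\R^{d\times d}$,
for a positive semidefinite matrix preserves local minimizers and points
satisfying weak second-order necessary conditions. Both properties can fail
when $F$ is symmetric. We ask how many of the $d^2$ variables are needed.
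We construct an explicit, coercive, $C^\infty$ substitution with a
$d\times(d+1)$ factor that has both properties and uses $d(d+3)/2-1$ variables,
only $d-1$ more than the dimension of the cone.
We then prove three lower bounds for smooth parametrizations of the cone that
preserve second-order points for all objectives, with $d\ge3$.
Those that are equivariant under a linear action of the orthogonal group need
$d(d+3)/2-1$ variables, so the construction is optimal in this class.
Coercive ones with a smooth square factor need $d^2$ variables.
Coercive real-analytic ones that also preserve local minimizers need at least
$d(d+1)/2+\lfloor d^2/4\rfloor$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Sym^d$ be the space of real symmetric $d\times d$ matrices, with
$d\ge2$, and let $f:\R^n\to\R$, $C:\R^n\to\Sym^d$ and $h:\Sym^d\to\R$ be
smooth. We study the problems
\begin{gather}
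\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad C(x)\succeq0,
  \tag{NSDP}\label{nsdp}\\
\min_{X\in\Sym^d} h(X)\quad\text{s.t.}\quad X\succeq0. \tag{BC}\label{bc}
\end{gather}
By a \emph{parametrization} we mean a $C^\infty$ map $\varphi:\R^N\to\Sym^d$
whose image is the positive semidefinite (PSD) cone $\Sym^d_+$. Any such map
removes the conic constraint, giving a slack-variable formulation and a direct
substitution:
\begin{gather}
\min_{x\in\R^n,\;y\in\R^N} f(x)\quad\text{s.t.}\quad C(x)=\varphi(y),
  \tag{SV}\label{sv}\\
\min_{y\in\R^N} h(\varphi(y)). \tag{DS}\label{ds}
\end{gather}
As in \cite{DW25}, ``2NC'' abbreviates second-order necessary conditions and
a ``2NP'' is a point satisfying them. For \eqref{nsdp} and \eqref{bc} these
are the weak conditions, which test curvature on a subspace. We call $\varphi$
\emph{exact} if, for every smooth $h$ and every $y$, the point $y$ is a 2NP of
\eqref{ds} if and only if $\varphi(y)$ is a 2NP of \eqref{bc}. We say that
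$\varphi$ \emph{preserves local minimizers} if the same holds for local
minimizers.

Ding and Wright \cite{DW25} prove that $F\mapsto FF^\top$ on $\R^{d\times d}$
is exact and preserves local minimizers, and they prove the corresponding
statements for \eqref{sv}. This map uses $d^2$ variables, although the cone
has dimension only
\[
m:=d(d+1)/2 .
\]
Their examples show that the two evident economies, dropping columns of $F$ and
making $F$ symmetric, both create spurious 2NPs. This suggests that nearly
doubling the dimension might be the price of exactness.

\paragraph{Main result}
That price can be avoided by \emph{adding} a column. Put $\chi(t)=te^{-1/t}$
for $t>0$ and $\chi(t)=0$ for $t\le0$. For $Y\in\Sym^d$ with eigenvalues
$\lambda_1\le\dots\le\lambda_d$, define
\begin{equation}\label{eq:G}
G(Y,s):=\sum_{j=1}^d\chi\big(Y+(s-\lambda_j)I\big),
\end{equation}
where $\chi$ acts on a symmetric matrix through its eigenvalues. For traceless
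$Y$ and $v\in\R^d$, set
\begin{equation}\label{eq:Phi}
\Phi(Y,v):=G(Y,\|v\|^4)^2+vv^\top=FF^\top,\qquad
F=\big[\,G(Y,\|v\|^4)\;\;\;v\,\big]\in\R^{d\times(d+1)} .
\end{equation}
Theorems~\ref{th:ds} and~\ref{th:sv} show the following.
\begin{quote}
The map $\Phi$ is an exact parametrization with $m+d-1=d(d+3)/2-1$ variables.
It also matches the 2NPs of \eqref{sv} with those of \eqref{nsdp}, with the
same multipliers and without constraint qualifications or strict
complementarity.
\end{quote}
The matrix $G(Y,0)^2$ runs exactly once through the boundary of the cone. The
shift $\|v\|^4$ moves $\Phi$ into the interior as soon as $v\neq0$. Hence $v$
vanishes at every boundary point, where it is free to supply the negative
curvature that detects a multiplier that is not PSD.

\underline{Local Minimizers.}
The map $\Phi$ preserves local minimizers, and so does the associated
formulation \eqref{sv} (Theorem~\ref{th:loc}). At singular matrices it
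preserves \emph{strict} local minimizers too, which $FF^\top$ cannot do at any
$F\ne0$.

\paragraph{Lower bounds}
Call $\varphi$ \emph{coercive} if $\|\varphi(y)\|\to\infty$ as
$\|y\|\to\infty$, so that \eqref{ds} inherits bounded level sets from
\eqref{bc}. Call it \emph{equivariant} if
$\varphi(\rho(Q)y)=Q\varphi(y)Q^\top$ for all $y$ and all $Q\in O(d)$, for some
continuous linear representation $\rho$ of $O(d)$ on $\R^N$. In other words,
the substitution favors no orthonormal basis. The maps $FF^\top$, $F^2$ and
$\Phi$ are all coercive and equivariant. For $d\ge3$ we obtain the following
table.
\begin{center}
\begin{tabular}{lll}
Class of exact parametrizations & Least $N$ & Lower bound\\ \hline
all & in $[m,\;m+d-1]$ & Sard's theorem\\
equivariant & $m+d-1$ & Theorem~\ref{th:eq}\\
coercive, $F(y)F(y)^\top$ with $F$ smooth and $d\times d$
  & $d^2$ & Theorem~\ref{th:sq}\\
coercive, analytic, preserving local minimizers
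  & in $[m+\lfloor d^2/4\rfloor,\;d^2]$ & Theorem~\ref{th:an}
\end{tabular}
\end{center}
The first two upper bounds come from $\Phi$ and the last two from \cite{DW25}.
The third line shows that no coercive structure on a square factor, linear or
not, can save even one variable. The fourth shows that for $d\ge4$ no
polynomial map with $m+d-1$ variables shares the properties of $\Phi$.

\subsection{Related work}

\paragraph{Squared variables}
The curvature term in 2NC for \eqref{nsdp} appears in Shapiro \cite{Sha97}.
Louren\c{c}o, Fukuda and Fukushima \cite{LFF18} relate it to symmetric squared
slacks. The closest work is \cite{DW25}, where the symmetric variant is shown
to preserve 2NPs if no two nonzero eigenvalues of the factor sum to zero. A PSD
factor meets this condition but, as noted there, brings the conic constraint
back. Our block $G$ is PSD by construction. We know of no earlier exact
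parametrization with fewer than $d^2$ variables.

\paragraph{Burer--Monteiro}
Lower bounds for the factorization of \cite{BM03}, such as those in
\cite{BBJN18,WW20} and \cite[Example~2.1]{DW25}, concern the number of columns
of an unrestricted factor. Ours count variables and allow nonlinear
substitutions.

\paragraph{Other parametrizations}
Levin, Kileel and Boumal \cite{LKB24} give general criteria for a
parametrization to send local minimizers to local minimizers and 2NPs to
stationary points. We use their characterization of the first property. The
matrix exponential and other maps in \cite{PB96} use $m$ variables but omit the
singular matrices. Li and Fukuda \cite{LF26} study a nonpolynomial slack map
for the exponential cone. Our shift $s$ is borrowed in spirit from smoothing
methods for semidefinite complementarity \cite{CT03}. The products of
reflections in Theorem~\ref{th:sq} come from the classical cell structure of
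$SO(d)$ \cite[Section~3.D]{Hat02}, and the duality step in
Theorem~\ref{th:an} resembles M\"unzner's argument for isoparametric
hypersurfaces \cite{Mun81}.

\subsection{Notation}
We use the trace inner product and its norm. The traceless symmetric matrices
form the space $\Sym^d_0$. We write $D\varphi_y$ and $D^2\varphi_y$ for
derivatives, $D\varphi_y^*$ for the adjoint, and $X^\dagger$ for the
pseudoinverse. For $X\succeq0$, let the columns of $V_X$ be an orthonormal
basis of $\ker X$, and put
\[
T_X:=\{W\in\Sym^d:V_X^\top WV_X=0\},\qquad\text{so that}\qquad
T_X^\perp=\{S\in\Sym^d:SX=0\}.
\]
The PSD matrices with the same rank as $X$ form a manifold with tangent space
$T_X$ at $X$.

\subsection{Outline}
Sections~\ref{sec:ds} and~\ref{sec:sv} treat \eqref{ds} and \eqref{sv} with
$\varphi=\Phi$. Section~\ref{sec:lb} proves the lower bounds.
Appendix~\ref{app:A} establishes the differential properties of $\Phi$, and
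Appendix~\ref{app:B} deals with local minimizers.

\section{Direct substitution}\label{sec:ds}

\begin{definition}[2NC for \eqref{bc} and \eqref{ds}]
A matrix $X\succeq0$ is a 2NP of \eqref{bc} if $\Lambda:=\nabla h(X)$ satisfies
$\Lambda\succeq0$, $\Lambda X=0$, and
\begin{equation}\label{eq:bc2}
D^2h_X[W,W]+2\ip{\Lambda}{WX^\dagger W}\ge0\quad\text{for all }W\in T_X .
\end{equation}
A point $y$ is a 2NP of \eqref{ds} if $h\circ\varphi$ has zero gradient and PSD
Hessian at $y$. With $X=\varphi(y)$ and $\Lambda=\nabla h(X)$, this means that
$D\varphi_y^*\Lambda=0$ and
\begin{equation}\label{eq:ds2}
D^2h_X\big[D\varphi_y[\delta],D\varphi_y[\delta]\big]
+\ip{\Lambda}{D^2\varphi_y[\delta,\delta]}\ge0\quad\text{for all }\delta .
\end{equation}
\end{definition}

The equivalence rests on two lemmas. The first is a standard description of
the curvature of the cone.

\begin{lemma}\label{lem:curve}
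Let $X(t)$, $|t|<\epsilon$, be a smooth curve in $\Sym^d_+$, with $X=X(0)$ and
$W=X'(0)$. Then $W\in T_X$. If $\Lambda\succeq0$ and $\Lambda X=0$, then
$\ip{\Lambda}{X''(0)}\ge2\ip{\Lambda}{WX^\dagger W}$, with equality when the
curve has constant rank.
\end{lemma}
\begin{proof}
Split $\R^d$ as $\range X\oplus\ker X$ and let $X_{11},X_{12},X_{22}$ be the
blocks of $X(t)$. For small $t$, the Schur complement
$Z(t)=X_{22}-X_{12}^\top X_{11}^{-1}X_{12}$ is PSD, and $Z(0)=0$. Hence
\[
0=Z'(0)=V_X^\top WV_X,\qquad
0\preceq Z''(0)=V_X^\top\big(X''(0)-2WX^\dagger W\big)V_X .
\]
If the rank is constant then $Z\equiv0$. Since $\Lambda=V_X\Lambda_0V_X^\top$
with $\Lambda_0\succeq0$, the claims follow.
\end{proof}

The second lemma, proved in Appendix~\ref{app:A}, collects the properties of
the map \eqref{eq:Phi}.

\begin{lemma}\label{lem:Phi}
The map $\Phi:\Sym^d_0\times\R^d\to\Sym^d$ is a coercive, equivariant
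parametrization with a $C^\infty$ factor $F$. Each singular $X\succeq0$ has
exactly one preimage. For every $y=(Y,v)$, with $X=\Phi(y)$, the following
hold.
\begin{itemize}
\item[(a)] $\range D\Phi_y=T_X$. Thus $D\Phi_y^*\Lambda=0$ if and only if
$\Lambda X=0$.
\item[(b)] If $\Lambda\succeq0$, $\Lambda X=0$ and $W\in T_X$, then
\[
\min\big\{\ip{\Lambda}{D^2\Phi_y[\delta,\delta]}:D\Phi_y[\delta]=W\big\}
=2\ip{\Lambda}{WX^\dagger W}.
\]
\item[(c)] If $\Lambda X=0$ and $\ip{\Lambda}{D^2\Phi_y[\delta,\delta]}\ge0$
for all $\delta\in\ker D\Phi_y$, then $\Lambda\succeq0$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{th:ds}
The parametrization $\Phi$, which has $m+d-1$ variables, is exact.
\end{theorem}
\begin{proof}
Let $X=\Phi(y)$ and $\Lambda=\nabla h(X)$.

\underline{2NC for \eqref{bc} implies 2NC for \eqref{ds}.}
Lemma~\ref{lem:Phi}(a) gives $D\Phi_y^*\Lambda=0$. For any $\delta$, the matrix
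$W=D\Phi_y[\delta]$ lies in $T_X$. By (b), the left side of \eqref{eq:ds2} is
at least that of \eqref{eq:bc2}.

\underline{2NC for \eqref{ds} implies 2NC for \eqref{bc}.}
Part (a) gives $\Lambda X=0$. Restricting \eqref{eq:ds2} to $\ker D\Phi_y$ and
applying (c) gives $\Lambda\succeq0$. For $W\in T_X$, inserting the minimizer
from (b) into \eqref{eq:ds2} gives \eqref{eq:bc2}.
\end{proof}

In particular, if $h$ is convex then every 2NP of $h\circ\Phi$ is a global
minimizer.

\section{Slack-variable formulations}\label{sec:sv}

Write $\mathcal L(x)=f(x)-\ip{\Lambda}{C(x)}$ and $X=C(x)$.

\begin{definition}[2NC for \eqref{nsdp} and \eqref{sv}]
A pair $(x,\Lambda)$ satisfies 2NC for \eqref{nsdp} if
$\nabla\mathcal L(x)=0$, $X\succeq0$, $\Lambda\succeq0$, $\Lambda X=0$, and
\begin{equation}\label{eq:n2}
D^2\mathcal L_x[z,z]+2\ip{\Lambda}{WX^\dagger W}\ge0
\quad\text{whenever }W:=DC_x[z]\in T_X .
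\end{equation}
A triple $(x,y,\Lambda)$ satisfies 2NC for \eqref{sv} if
$\nabla\mathcal L(x)=0$, $X=\varphi(y)$, $D\varphi_y^*\Lambda=0$, and
\begin{equation}\label{eq:s2}
D^2\mathcal L_x[z,z]+\ip{\Lambda}{D^2\varphi_y[\delta,\delta]}\ge0
\quad\text{whenever }DC_x[z]=D\varphi_y[\delta].
\end{equation}
\end{definition}

\begin{theorem}\label{th:sv}
Let $\varphi=\Phi$ and $C(x)=\Phi(y)$. Then $(x,\Lambda)$ satisfies 2NC for
\eqref{nsdp} if and only if $(x,y,\Lambda)$ satisfies 2NC for \eqref{sv}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:Phi}(a), the conditions $\Lambda X=0$ and
$D\Phi_y^*\Lambda=0$ agree, and the same vectors $z$ occur in \eqref{eq:n2}
and \eqref{eq:s2}. Each set of conditions includes or implies
$\Lambda\succeq0$; for \eqref{sv}, take $z=0$ in \eqref{eq:s2} and use (c). By
(b), minimizing the left side of \eqref{eq:s2} over $\delta$, with $z$ fixed,
gives the left side of \eqref{eq:n2}.
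\end{proof}

\begin{remark}
By Lemma~\ref{lem:Phi}(a), the constraint gradients of \eqref{sv} are linearly
independent exactly when $\range DC_x+T_X=\Sym^d$. This is the transversality
condition of \cite{Sha97}.
\end{remark}

\section{Lower bounds}\label{sec:lb}

All three bounds begin with the necessity of Lemma~\ref{lem:Phi}(a).

\begin{lemma}\label{lem:range}
If $\varphi$ is exact and $X=\varphi(y)$, then $\range D\varphi_y=T_X$. In
particular, $\varphi$ is a submersion over the positive definite matrices, and
$\varphi^{-1}(I)$ is a nonempty manifold of dimension $N-m$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:curve} gives $\range D\varphi_y\subseteq T_X$. Suppose that a
nonzero $S\in T_X$ is orthogonal to this range, and let
$h(X')=-\ip{S}{X'-X}^2$. The gradient and Hessian of $h\circ\varphi$ vanish at
$y$, but \eqref{eq:bc2} fails for $W=S$.
\end{proof}

\subsection{Equivariant parametrizations}

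\begin{theorem}\label{th:eq}
If $d\ge3$ and $\varphi$ is exact and equivariant, then $N\ge m+d-1$.
\end{theorem}
\begin{proof}
Suppose that $N\le m+d-2$. We may take $\rho$ to be orthogonal.

\underline{Step 1: as an $SO(d)$-module, $\R^N$ is $\Sym^d_0$ plus a trivial
module.}
Choose $y_1\in\varphi^{-1}(I)$. Its $SO(d)$-orbit lies in $\varphi^{-1}(I)$, so
it has dimension at most $d-2$. A connected Riemannian manifold of dimension
$k$ has an isometry group of dimension at most $k(k+1)/2$
\cite[Chapter~II]{Kob72}, and $(d-2)(d-1)/2<\dim SO(d)$. A normal subgroup of
positive dimension therefore fixes $y_1$. If $d\ne4$, the Lie algebra of
$SO(d)$ is simple, so $K:=SO(d)$ fixes $y_1$. If $d=4$, one of the two normal
$SU(2)$ factors fixes $y_1$, and we call it $K$.

The surjection $D\varphi_{y_1}:\R^N\to\Sym^d$ is $K$-equivariant, and its
kernel has dimension at most $d-2$. The group $K$ acts trivially on the kernel,
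since $K$ is connected, has a simple Lie algebra, and satisfies
$\dim K>\dim O(d-2)$. So $\R^N$ is $\Sym^d_0$ plus a trivial module over $K$,
which proves the claim for $d\neq4$.

For $d=4$, complexify and let $U_k$ be the irreducible $SU(2)$-module of
dimension $k$, so that $\Sym^4_0$ becomes $U_3\otimes U_3$. Under $K$, the
nontrivial part of $\R^N$ is three copies of $U_3$. The same holds under the
other factor, because $\rho$ is defined on $O(4)$ and conjugation by a
reflection swaps the factors. The nontrivial part under $SO(4)$ is thus either
$U_3\otimes U_3$, or three copies each of $U_3\otimes U_1$ and
$U_1\otimes U_3$. The latter has dimension $18$, whereas $N\le12$.

\underline{Step 2: eigenvalues can collide only at zero.}
Write $y=(Y,t)$ with $Y\in\Sym^d_0$, so that
$\varphi(QYQ^\top,t)=Q\varphi(Y,t)Q^\top$ for $Q\in SO(d)$. A diagonal
$Y=\diag(\lambda)$ is fixed by all diagonal sign matrices of determinant one.
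Since $d\ge3$, this forces $X=\varphi(Y,t)$ to be diagonal, say $X=\diag(x)$.
By equivariance, $\varphi(Y,t)$ commutes with $Y$ for every $(Y,t)$.
Differentiating this identity at a diagonal point, in any direction, gives
\[
(\lambda_2-\lambda_1)\dot X_{12}+(x_1-x_2)\dot Y_{12}=0 .
\]
If $\lambda_1\ne\lambda_2$ and $x_1=x_2$, then $S=e_1e_2^\top+e_2e_1^\top$ is
orthogonal to $\range D\varphi_y$, so $SX=0$ by Lemma~\ref{lem:range}. Thus
\begin{equation}\label{eq:collide}
\lambda_1\ne\lambda_2\ \text{ and }\ x_1=x_2
\quad\Longrightarrow\quad x_1=x_2=0 .
\end{equation}

\underline{Step 3: the quadratic part at a zero.}
Choose $y_0=(Y_0,t_0)$ with $\varphi(y_0)=0$. Then $D\varphi_{y_0}=0$, and
\[
B(\delta):=\tfrac12D^2\varphi_{y_0}[\delta,\delta]
=\lim_{\epsilon\to0}\epsilon^{-2}\varphi(y_0+\epsilon\delta)\succeq0,
\]
with locally uniform convergence. The values of $B$ span $\Sym^d$. Indeed, if
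$S$ is orthogonal to all of them, then $y_0$ is a 2NP for both objectives
$h=\pm\ip{S}{\cdot}$, so exactness gives $\pm S\succeq0$. Passing to the limit
in the commutation identity shows that every $B(\delta)$ commutes with $Y_0$.
Hence $Y_0$ is scalar, and so $Y_0=0$. Consequently $B$ is
$SO(d)$-equivariant.

\underline{Step 4: contradiction.}
Restrict to directions $\delta=(\diag(\lambda),\tau)$. There
$B=\diag(B_1,\dots,B_d)$, with each $B_i$ a nonnegative quadratic form. Since
$B$ takes nonscalar values, we may assume that $B_1\not\equiv B_2$. Swapping
$\lambda_1$ and $\lambda_2$ swaps $B_1$ and $B_2$, so
\[
B_1-B_2=(\lambda_1-\lambda_2)\,\ell
\]
for a nonzero linear form $\ell$ that is invariant under the swap. In
particular, $\ell$ and $\lambda_1-\lambda_2$ are linearly independent.

Take $\delta$ with $\ell(\delta)=0$ and $\lambda_1\ne\lambda_2$, and a small
ball $\mathcal O$ of diagonal directions about $\delta$. The form $B_1-B_2$
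takes both signs on $\mathcal O$. For all small $\epsilon>0$, the function
$x_1-x_2$ therefore takes both signs on $y_0+\epsilon\mathcal O$, and so
vanishes somewhere in that set. At such a point $x_1=x_2=0$, by
\eqref{eq:collide}. Letting $\epsilon\to0$ and then shrinking $\mathcal O$
gives $B_1(\delta)=B_2(\delta)=0$.

By density, $B_1$ and $B_2$ vanish on the hyperplane $\ker\ell$. Being
nonnegative, both are multiples of $\ell^2$. Then $\lambda_1-\lambda_2$ is a
multiple of $\ell$, a contradiction.
\end{proof}

\subsection{Square factors}

The next bound uses no symmetry.

\begin{theorem}\label{th:sq}
Let $\varphi(y)=F(y)F(y)^\top$ with $F:\R^N\to\R^{d\times d}$ smooth. If
$\varphi$ is exact and coercive, then $N\ge d^2$.
\end{theorem}
\begin{proof}
We show that $F$ attains a whole component of $O(d)$. Let
$\Omega\subset\R^{d\times d}$ be the open set of matrices of rank at least
$d-1$, and define $\Theta(y,Q)=F(y)Q$ on $\R^N\times O(d)$. Coercivity makes
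$\Theta$ proper.

\underline{Step 1: $\Theta$ is a submersion over $\Omega$.}
It suffices to consider points $(y,I)$ with $F=F(y)\in\Omega$. Put
$X=FF^\top$ and $\mathcal K=\{FA:A^\top=-A\}$. The range of $D\Theta$ is
$\mathcal R=\range DF_y+\mathcal K$. The linear map
$\pi(\Delta)=\Delta F^\top+F\Delta^\top$ takes values in $T_X$, and
$\pi(\mathcal R)=T_X$ by Lemma~\ref{lem:range}. So we need only show that
$\ker\pi\subseteq\mathcal R$.

We have $\mathcal K\subseteq\ker\pi$. Also $\dim\mathcal K=d^2-m$, because a
nonzero skew matrix has rank at least two. If $F$ is invertible, then
$\mathcal K=\ker\pi$ by dimension. Otherwise $\dim T_X=m-1$, and $\mathcal K$
is a hyperplane in $\ker\pi$. Let $u\ne0$ satisfy $u^\top F=0$. Since $u^\top$
annihilates $\mathcal K$, it is enough to find $\delta\in\ker D\varphi_y$ with
$u^\top DF_y[\delta]\ne0$.

If there is no such $\delta$, then
$\|u^\top DF_y[\delta]\|\le\kappa\|D\varphi_y[\delta]\|$ for some $\kappa$ and
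all $\delta$. For $h(X')=-u^\top X'u+\kappa^2\|X'-X\|^2$, the function
$h\circ\varphi$ has zero gradient at $y$, and its Hessian form is
\[
2\kappa^2\|D\varphi_y[\delta]\|^2-2\|u^\top DF_y[\delta]\|^2\ge0 .
\]
As $\nabla h(X)=-uu^\top$ is not PSD, this contradicts exactness.

By Ehresmann's theorem, $\Theta$ is a fiber bundle over $\Omega$. In
particular, homotopies in $\Omega$ can be lifted.

\underline{Step 2: a family of reflections.}
Let $P=\R P^{d-1}\times\dots\times\R P^1$, a closed manifold of dimension
$\dim O(d)$. Represent $p\in P$ by unit vectors
$u_j\in\operatorname{span}(e_1,\dots,e_j)$ for $2\le j\le d$. Define
\[
R_t(p)=\big(I-2\theta_d(t)u_du_d^\top\big)\cdots
       \big(I-2\theta_2(t)u_2u_2^\top\big),\qquad t\in[0,1],
\]
where the continuous functions $\theta_j$ rise from $0$ to $1$ on disjoint
intervals. At any time at most one factor is not orthogonal, so
$R_t(p)\in\Omega$. We have $R_0\equiv I$, and $R_1$ maps $P$ into one component
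of $O(d)$.

The map $R_1$ has degree one modulo two. To see this, let $Z$ be an orthogonal
matrix near $\diag(1,-1,\dots,-1)$. The equation $R_1(p)e_d=Ze_d$ forces $u_d$
to be parallel to $e_d-Ze_d\neq0$. Removing this reflection from $Z$ and
repeating determines $u_{d-1},\dots,u_2$. What remains fixes $e_2,\dots,e_d$
and has determinant one, so it is $I$. Thus $Z$ has exactly one preimage. That
preimage depends smoothly on $Z$, so $Z$ is a regular value.

\underline{Step 3: lifting.}
Choose $y_0\in\varphi^{-1}(I)$ and $Q_0=F(y_0)^\top$. Lift $R_t$ to a homotopy
$(y_t(p),Q_t(p))$ that starts at the constant map $(y_0,Q_0)$ and satisfies
$F(y_t(p))Q_t(p)=R_t(p)$. Then $F\circ y_1=R_1Q_1^\top$ is homotopic in $O(d)$,
through the maps $R_1Q_t^\top$, to $R_1Q_0^\top$. It therefore has degree one
modulo two, and maps $P$ onto a component of $O(d)$.

Since $y_1(P)\subseteq\varphi^{-1}(I)$, the smooth map
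$F:\varphi^{-1}(I)\to O(d)$ covers that component. Sard's theorem gives
$N-m\ge d(d-1)/2$, that is, $N\ge d^2$.
\end{proof}

\subsection{Polynomial and analytic parametrizations}

We use the following published facts. Homology has coefficients in
$\mathbb Z/2$.
\begin{itemize}
\item[(F1)] A parametrization that preserves local minimizers is open as a map
onto $\Sym^d_+$ \cite[Theorem~2.3]{LKB24}.
\item[(F2)] A compact real-analytic set $A$ of dimension $a$ has
$H_a(A)\neq0$ \cite{BH61}.
\item[(F3)] A compact analytic manifold can be triangulated compatibly with
finitely many closed analytic subsets. A nonempty semianalytic set $\Gamma$
satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$ \cite{Loj65}.
\end{itemize}

\begin{theorem}\label{th:an}
Let $d\ge3$. If $\varphi$ is real-analytic, exact and coercive, and preserves
local minimizers, then $N\ge m+\lfloor d^2/4\rfloor$.
\end{theorem}
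\begin{proof}
Let $p=\lceil d/2\rceil$, $q=\lfloor d/2\rfloor$ and $m_k=k(k+1)/2$. Let $\Pi$
be the orthogonal projector onto a $p$-dimensional subspace $U\subset\R^d$.
Write $\Delta_U$ for the set of PSD matrices of trace one with range in $U$.
Put
\[
\Sigma=\{y:\tr\varphi(y)=1\},\qquad A=\varphi^{-1}(\Delta_U),\qquad
B=\varphi^{-1}(\Delta_{U^\perp}).
\]
Then $A$ and $B$ are the level sets $\psi^{-1}(1)$ and $\psi^{-1}(0)$ of
$\psi:=\ip{\Pi}{\varphi}:\Sigma\to[0,1]$. They are nonempty compact analytic
sets. Denote their dimensions by $a$ and $b$. Since $p\ge2$, the set $A$ is
infinite, so $a\ge1$.

\underline{Step 1: $a+b\ge N-2$.}
The function $\tr\varphi$ is proper. By Lemma~\ref{lem:range}, it has no
critical point at which it is positive. Its gradient flow therefore
deformation retracts $\R^N$ onto the compact manifold $\{\tr\varphi\le1\}$.
This manifold is contractible, so by Lefschetz duality its boundary $\Sigma$
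has the homology of $S^{N-1}$. Alexander duality and (F2) now give
\begin{equation}\label{eq:dual}
\widetilde H_{N-2-a}(\Sigma\setminus A)\cong\widetilde H^{a}(A)\ne0 .
\end{equation}

At a critical point $y$ of $\psi$ on $\Sigma$, some matrix $\Pi-\mu I$ is
orthogonal to $\range D\varphi_y$. Hence $(\Pi-\mu I)\varphi(y)=0$. As
$\varphi(y)\neq0$, this forces $\mu\in\{0,1\}$, and taking traces gives
$\psi(y)=\mu$. So $\psi$ has no critical values in $(0,1)$, and its gradient
flow deforms $\Sigma\setminus A$ into $\{\psi\le\epsilon\}$ for any
$\epsilon\in(0,1)$. By (F3), for small $\epsilon$ this set lies in a
neighborhood of $B$ in $\Sigma\setminus A$ that deformation retracts onto $B$.
The identity map of $\Sigma\setminus A$ thus factors through $B$ up to
homotopy. So $\Sigma\setminus A$ has no homology above degree $b$, and
\eqref{eq:dual} gives $N-2-a\le b$.

\underline{Step 2: upper bounds on $a$ and $b$.}
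The semialgebraic set $\{X+tI:X\in\Delta_U,\ t>0\}$ has dimension $m_p$ and
consists of positive definite matrices. By Lemma~\ref{lem:range}, its preimage
$\Gamma$ is a semianalytic set of dimension $N-m+m_p$. It is disjoint from $A$.
By (F1), each $y\in A$ is a limit of preimages of $\varphi(y)+tI$ as
$t\downarrow0$. So $A\subseteq\overline\Gamma\setminus\Gamma$, and (F3) gives
$a\le N-m+m_p-1$. In the same way, $b\le N-m+m_q-1$.

Combining the two steps gives $N\ge2m-m_p-m_q=m+pq$.
\end{proof}

\begin{remark}
For $\Phi$, the set $A$ is homeomorphic to the convex set $\Delta_U$, so it has
no top-dimensional homology. This is how $\Phi$ escapes the bound.
\end{remark}

\section{Conclusion}

The correspondences of \cite{DW25} for 2NPs and local minimizers hold with
$d(d+3)/2-1$ variables in place of $d^2$. For $d\ge3$ this count is optimal
among equivariant parametrizations, and among coercive ones any saving requires
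giving up the smooth square factor. Two gaps remain. Without equivariance we
locate the minimum only within $d-1$, and in the analytic class of
Theorem~\ref{th:an} it lies between about $3d^2/4$ and $d^2$. Our results
concern the optimality conditions themselves. Evaluating $\Phi$ from
\eqref{eq:G} takes an eigendecomposition and $\chi$ is flat at zero, so we make
no claim about conditioning or running time.

\appendix

\section{Proof of Lemma~\ref{lem:Phi}}\label{app:A}

The function $\chi$ is $C^\infty$ and unbounded. It vanishes on $(-\infty,0]$
and has positive derivative on $(0,\infty)$. Put $H=G^2$. Adding a multiple of
$I$ to $Y$ does not change $G$ or $H$, so we may vary $Y$ in all of $\Sym^d$.

\medskip
\underline{Smoothness, equivariance and coercivity.}
For a matrix $M$ indexed by pairs, let $(\tr_2M)_{ik}=\sum_jM_{(i,j),(k,j)}$ be
its partial trace. Diagonalizing $Y$ shows that
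\begin{equation}\label{eq:pt}
G(Y,s)=\tr_2\,\chi\big(Y\otimes I-I\otimes Y+s\,I\otimes I\big).
\end{equation}
The map $M\mapsto\chi(M)$ is $C^\infty$ on symmetric matrices. Indeed, on a
bounded set we may give $\chi$ compact support and write
$\chi(M)=\int\widehat\chi(\omega)e^{i\omega M}\,d\omega$. Here $\widehat\chi$
decays rapidly, and the $k$th derivative of $e^{i\omega M}$ in $M$ is
$O(|\omega|^k)$. Hence $G$, $F$ and $\Phi$ are $C^\infty$.

From \eqref{eq:G} we have $\Phi(QYQ^\top,Qv)=Q\Phi(Y,v)Q^\top$. We also have
$\tr\Phi\ge\chi(\lambda_d-\lambda_1)^2+\|v\|^2$, which gives coercivity because
$Y$ is traceless.

\medskip
\underline{The derivative of $H$.}
Fix $s\ge0$ and work in an eigenbasis of $Y$, with
$\lambda_1\le\dots\le\lambda_d$. Put $a_{ij}=\lambda_i-\lambda_j+s$. Then
$G=\diag(g_i)$ with $g_i=\sum_j\chi(a_{ij})$, and $g_i>0$ exactly when
$a_{i1}>0$. Write $\chi[\alpha,\beta]$ for the divided difference, with
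$\chi[\alpha,\alpha]=\chi'(\alpha)$. The Daleckii--Krein formula
\cite[Section~V.3]{Bha97}, applied to \eqref{eq:pt}, gives the derivative of
$G$ as $Y$ moves in a direction $E$:
\[
\dot G_{ik}=\sum_j\chi[a_{ij},a_{kj}]\,(E_{ik}-\delta_{ik}E_{jj}).
\]
Since $\dot H_{ik}=(g_i+g_k)\dot G_{ik}$, we obtain
\begin{equation}\label{eq:dH}
\dot H_{ik}=b_{ik}E_{ik}\quad(i\ne k),\qquad
\dot H_{ii}=\sum_jc_{ij}(E_{ii}-E_{jj}),\qquad
\partial_sH=\diag\Big(\sum_jc_{ij}\Big),
\end{equation}
where $b_{ik}=(g_i+g_k)\sum_j\chi[a_{ij},a_{kj}]$ and
$c_{ij}=2g_i\chi'(a_{ij})$. These coefficients are nonnegative, and the terms
with $j=1$ show that
\begin{equation}\label{eq:pos}
g_i>0\quad\Longrightarrow\quad c_{i1}>0\ \text{ and }\
b_{ik}=b_{ki}>0\ \text{ for all }k\neq i .
\end{equation}

\medskip
\underline{Points with $v\ne0$.}
Here $s=\|v\|^4>0$, so every $g_i$ is positive and $X\succ0$. We show that
$D\Phi_y$ is onto. Let $S$ be orthogonal to its range. By \eqref{eq:dH} and
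\eqref{eq:pos}, $S$ is diagonal, say $S=\diag(\sigma_i)$, and
\[
\sum_{i,j}\sigma_ic_{ij}(\eta_i-\eta_j)=0\qquad\text{for all }\eta\in\R^d .
\]
Replacing $S$ by $-S$ if necessary, assume that $\sigma_1\ge0$. Let $\eta$ be
the indicator vector of $J=\{i:\sigma_i<0\}$. Every term of the sum is then
nonpositive, and the term $(i,1)$ is negative for each $i\in J$. So $J$ is
empty and $S\succeq0$. Finally,
\[
D\Phi_y[(0,v)]=4s\,\partial_sH+2vv^\top\succ0 .
\]
A PSD matrix orthogonal to a positive definite matrix is zero, so $S=0$.

\medskip
\underline{Points with $v=0$.}
Now $G(Y,0)=\gamma(Y)$, where $\gamma(t)=\sum_j\chi(t-\lambda_j)$ vanishes at
$\lambda_1$ and increases strictly on $[\lambda_1,\infty)$. So $Y$, $G$ and
$X=G^2$ have the same eigenspaces in the same order, and
$\ker X=\ker(Y-\lambda_1I)$. The eigenvalues of $G$ are
\[
g_1=0,\qquad g_i=\sum_{j<i}\chi(\lambda_i-\lambda_j).
\]
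Given $\lambda_1\le\dots\le\lambda_{i-1}$, the function
$t\mapsto\sum_{j<i}\chi(t-\lambda_j)$ is an increasing bijection from
$[\lambda_{i-1},\infty)$ onto $[g_{i-1},\infty)$. Any list
$0=g_1\le\dots\le g_d$ therefore arises from exactly one ordered list $\lambda$
with sum zero, and $\lambda_i=\lambda_{i-1}$ exactly when $g_i=g_{i-1}$. It
follows that $Y\mapsto\Phi(Y,0)$ is a bijection from $\Sym^d_0$ onto the
singular PSD matrices. Since $v\ne0$ gives $X\succ0$, singular matrices have
unique preimages.

Let $E\in T_X$. Because $T_X=T_{Y-\lambda_1I}$, there is a constant-rank PSD
curve through $Y-\lambda_1I$ with velocity $E$. Its image under $H(\cdot,0)$
also has constant rank, and has velocity $\dot H\in T_X$.

The linear map $E\mapsto\dot H$ is injective on $T_X$. To see this, suppose
that $\dot H=0$. Membership in $T_X$ means that $E_{ik}=0$ whenever
$g_i=g_k=0$. The other off-diagonal entries of $E$ vanish by \eqref{eq:dH} and
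\eqref{eq:pos}. If $g_i>0$, then $c_{i1}>0$, while $c_{ij}=0$ for $j\ge i$.
Induction on $i$ in \eqref{eq:dH} now gives $E_{ii}=0$ for all $i$. The map is
therefore a bijection of $T_X$.

\medskip
\underline{Surjectivity.}
The positive definite matrices in the image of $\Phi$ form a nonempty set. This
set is open, because $\Phi$ is a submersion there. It is relatively closed in
the positive definite cone, by coercivity. By connectedness it is the whole
positive definite cone. Hence $\Phi$ maps onto $\Sym^d_+$.

\medskip
\underline{Proof of (a), (b) and (c).}
In both cases above, every $W\in T_X$ is the velocity of a constant-rank curve
$X(t)=\Phi(y(t))$ with $y(0)=y$. Together with Lemma~\ref{lem:curve}, this
proves (a).

For (b), Lemma~\ref{lem:curve} applied to $\Phi(y+t\delta)$ gives the lower
bound. Along the constant-rank curve, put $\delta=y'(0)$. Then
$X''(0)=D^2\Phi_y[\delta,\delta]+D\Phi_y[y''(0)]$, and the last term is
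orthogonal to $\Lambda$ by (a). The equality case of Lemma~\ref{lem:curve}
shows that this $\delta$ attains the bound.

For (c), if $v\ne0$ then $X\succ0$ and $\Lambda=0$. If $v=0$, then
$\Phi(Y,tu)=X+t^2uu^\top+O(t^4)$ for every $u\in\R^d$. So $\delta=(0,u)$ lies
in $\ker D\Phi_y$, and the hypothesis gives $u^\top\Lambda u\ge0$. \qed

\section{Local minimizers}\label{app:B}

\begin{theorem}\label{th:loc}
Let $\varphi=\Phi$. A point $y$ is a local minimizer of \eqref{ds} if and only
if $\Phi(y)$ is a local minimizer of \eqref{bc}. A feasible pair $(x,y)$ is a
local minimizer of \eqref{sv} if and only if $x$ is a local minimizer of
\eqref{nsdp}. If $\Phi(y)$ is singular, both statements also hold for strict
local minimizers.
\end{theorem}
\begin{proof}
Every sequence of PSD matrices $X_k\to X=\Phi(y)$ has preimages $y_k\to y$. If
$X\succ0$, this holds because $\Phi$ is a submersion at $y$. If $X$ is
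singular, choose any preimages. They are bounded by coercivity, and each of
their limit points is the unique preimage $y$ of $X$.

A feasible sequence that violates local minimality, or strict local minimality,
for \eqref{bc} or \eqref{nsdp} therefore lifts to one that violates it for
\eqref{ds} or \eqref{sv}. Conversely, a violating sequence for \eqref{ds} or
\eqref{sv} projects to one for the original problem, by continuity. In the
strict case, the projected points differ from their limit because $X$ has only
one preimage.
\end{proof}

\end{document}
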